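# APPROXIMATE NEWTON METHODS WITH A UNIVERSAL RATE FOR MONOTONE SEMILINEAR M-MATRIX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $Au+f(u)=0$, where $A$ is a nonsingular M-matrix and each component $f_i$ is an arbitrary nondecreasing function of $u_i$. We construct an iteration which reduces a computable componentwise error bound by the factor $\epsilon$ after $O(\log(1/\epsilon))$ exact solutions of linear systems with matrices $A+D$, $D\ge0$ diagonal. The constant is large but absolute: it does not depend on $A$, $f$, the dimension or the initial guess. No symmetry, convexity, continuity or growth condition is needed. In the worst case over this class, no deterministic method which uses $A$ only through such systems and matrix-vector products achieves a better order. For M-matrix discretizations of the nonlinear Poisson equation of semiconductor modelling, quadratic convergence is reached after a number of linear systems logarithmic in the size of the data.

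**AMS subject classifications.** 65H10, 65N22, 65Y20

## 1. Introduction.

This paper concerns the number of linear systems needed to solve

$$g(u)\equiv Au+f(u)=0. \tag{1.1}$$

Here $A$ is a nonsingular $n\times n$ M-matrix, which means that its off-diagonal entries are nonpositive and $A^{-1}\ge0$. The map $f(u)=(f_1(u_1),\dots,f_n(u_n))^T$ has nondecreasing components and includes any source term. Physically, (1.1) is a linear diffusion coupled to a local law which opposes changes in $u$. Examples are the nonlinear Poisson equation of a semiconductor, obstacle problems, and an implicit time step of a Stefan or porous medium equation.

Bank and Rose [2] studied iterations of the form

$$M_kx_k=-g(u_k),\qquad u_{k+1}=u_k+t_kx_k, \tag{1.2}$$

and showed how to choose $M_k$ and the scalar $t_k$ so that convergence is global and eventually quadratic. Suppose $\|M_k^{-1}\|\le k_1$ and $g'$ has Lipschitz constant $k_2$. Their analysis then allows on the order of $k_1^2k_2\|g(u_0)\|$ damped steps; see [15] for an explicit count. Their numerical example is the nonlinear Poisson equation, where $k_2$ is exponential in the potential, and 21 of the 25 steps which they report are visibly damped. We ask whether the length of this phase must depend on the nonlinearity at all.

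For (1.1) it need not. Let $u_0$ be arbitrary, and let $\delta_0$ be any positive vector with $A\delta_0\ge|g(u_0)|$. We construct approximations $u_k$ and vectors $\delta_k$ such that, componentwise,

$$|u_k-u^*|\le\delta_k\le\tfrac32\left(\tfrac78\right)^k\delta_0, \tag{1.3}$$

where $u^*$ is the root. Passing from $k$ to $k+1$ takes a fixed number of evaluations of $f$ and of linear systems with matrices $A+D$, $D\ge0$ diagonal. The $f_i$ may have jumps, flat parts and infinitely many inflections. We also show that geometric convergence is the best possible, uniformly over (1.1), for deterministic methods which use $A$ only through such systems and products.

Two limitations should be stated at once. The linear systems are assumed to be solved exactly. Also, our proof uses 2502 of them for each value of $k$. The result therefore determines the order of complexity of (1.1); we make no claim that these parameters are practical.

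Earlier results of which we are aware restrict $f$ or have rates that depend on the problem. Newton's method converges monotonically when $f$ is smooth and convex ([14], Section 13.3). Active set methods [10] and nested Newton methods [5] extend this to obstacles and to differences of convex functions, without a uniform rate. The contraction factor of the L-scheme [12] depends on bounds for $f'$. Mesh-independent iteration counts have been observed for proximal methods [9].

For symmetric $A$ there are also complexity bounds. Vladu [17] solves the obstacle problem in $n^{1/3}$ interior point iterations, up to logarithms, and Liu, Sidford and Tu [13] give a near-optimal parallel method for the scaling equation, where $f_i(t)=-1/t$. For graph Laplacians, Chen, Peng and Wang [7] solve obstacle problems in nearly linear time, and convex cost flows with suitable barriers can be computed in almost linear time [6]. These last two methods work on the graph itself and are not reductions to a few linear systems.

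Our starting point is the two parameter damping of [2], Section 4.3, in which a multiple of $\|g_k\|I$ is added to the Jacobian. We replace this term by a diagonal matrix whose $i$-th entry is proportional to the $i$-th absolute residual divided by a local error radius $\delta_i$. The derivative of $f$ can then be dropped altogether. Similar diagonal terms occur in affine scaling methods [8]. We apply this iteration to a proximal regularization [16] of (1.1), and then recompute the radius. The analysis uses a discrete Kato inequality [11] and the $L^1$ argument of Brezis and Strauss [4].

The central point is the choice of the quantity which decreases. On a steep part of the graph of $f_i$ it is easy to locate $u_i^*$ but hard to determine $(Au^*)_i$. On a flat part the reverse is true. A general monotone function alternates between the two at every scale, and differently at different nodes. We therefore measure the *product* of the two uncertainties. With suitable weights $\pi_i$, the sum

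$$\sum_i\pi_i\,\delta_i\left\{\max((A\delta)_i,0)+\tfrac1{3000}|(Au-Au^*)_i|\right\} \tag{1.4}$$

is multiplied by at most $3/4$ at each stage, although individual radii may grow.

Section 2 defines the iteration and proves (1.3). Section 3 states it as an algorithm. Section 4 treats applications, including the equation which motivated [2]. Section 5 contains the lower bound.

## 2. Choice of the Damping and Convergence.

Products, quotients, maxima, absolute values and inequalities of vectors are taken componentwise. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, and $\mathbf 1$ is the vector of ones. We make the following assumptions.

*Assumption A1:* $A$ is a nonsingular M-matrix.

*Assumption A2:* Each $f_i:\mathbb R\to\mathbb R$ is nondecreasing.

Jumps of $f$ are understood to be filled in. Thus $u^*$ is a root if

$$f_i(t)\le-(Au^*)_i\ \text{ for } t<u_i^*,\qquad f_i(t)\ge-(Au^*)_i\ \text{ for } t>u_i^*. \tag{2.1}$$

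There is exactly one root. Indeed, let $F_i$ be the filled-in graph of $f_i$. Then $(a_{ii}I+F_i)^{-1}$ is defined on $\mathbb R$ and has Lipschitz constant $1/a_{ii}$. Hence the nonlinear Jacobi map is a contraction in the maximum norm weighted by $A^{-1}\mathbf 1$.

*Assumption A3:* The initial vectors satisfy $\delta_0>0$, $A\delta_0\ge0$ and $|u_0-u^*|\le\delta_0$.

If $D\ge0$ is diagonal, $A+D$ is again a nonsingular M-matrix [3]. The signs of the off-diagonal entries show that

$$y\ge y'\ \text{ and }\ y_i=y_i'\quad\text{imply}\quad((A+D)y)_i\le((A+D)y')_i. \tag{2.2}$$

In particular, if $s$ has entries $\pm1$ and $se=|e|$, we have Kato's inequality

$$A|e|\le s\,(Ae). \tag{2.3}$$

The first lemma shows that A3 can be met for any $u_0$.

**Lemma 2.1.** *Assume A1-A2. For every $u$,*

$$|u-u^*|\le A^{-1}|g(u)|,\qquad A^{-1}|A(u-u^*)|\le2A^{-1}|g(u)|.$$

*Proof.* Let $e=u-u^*$ and $\varphi=f(u)+Au^*$, so that $Ae=g(u)-\varphi$. By (2.1), $\varphi e\ge0$. We may therefore choose $s$ with $se=|e|$ and $s\varphi=|\varphi|$. Then (2.3) gives $|e|+A^{-1}|\varphi|\le A^{-1}|g(u)|$, and both claims follow. □

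We now define one *stage*. It starts from a pair $(u,\delta)$ with

$$\delta>0,\qquad|u-u^*|\le\delta, \tag{2.4}$$

and produces a new pair $(u',\delta')$. The parameters are

$$\tau=\tfrac1{50},\qquad N=2500,\qquad\eta=\exp(-24). \tag{2.5}$$

First set

$$\sigma=A\delta,\qquad K=2\sigma_-/\delta,\qquad B=A+\operatorname{diag}(K), \tag{2.6}$$

so that $B\delta=|\sigma|\ge0$. The exact correction $x=u^*-u$ is the root of $Ax=r(x)$, where

$$r(x)=-Au-f(u+x).$$

We insert a horizontal segment of length $\tau\delta$ into the graph of $r$ at level zero:

$$\tilde r(x)=r(x+\tau\delta/2)_+-r(x-\tau\delta/2)_-. \tag{2.7}$$

Equivalently, $\tilde r(x)$ is the median of $r(x+\tau\delta/2)$, $0$ and $r(x-\tau\delta/2)$.

Next we take $N$ damped steps for $Bx=\tilde r(x)$. Starting from $x_0=0$, and writing $p_j=Bx_j$, let

$$\rho_j=\tilde r(x_j)-p_j,\qquad\Big\{B+\operatorname{diag}\Big(\frac{N|\rho_j|}{2\delta}\Big)\Big\}h_j=\rho_j,\qquad x_{j+1}=x_j+\tfrac12h_j \tag{2.8}$$

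for $0\le j<N$.

Finally we compute the new radius. Let

$$b=3\eta\max_{1\le j\le N}|p_j|,\qquad d^+=\big(p_N-r(x_N+\tau\delta)\big)_+,\qquad d^-=\big(r(x_N-\tau\delta)-p_N\big)_+, \tag{2.9}$$

solve the two systems

$$\Big\{B+\operatorname{diag}\Big(\frac{b+d^\pm/2}{\delta}\Big)\Big\}y^\pm=2\sigma_-+3b, \tag{2.10}$$

and set

$$u'=u+x_N,\qquad\delta'=\tau\delta+\max(y^+,y^-). \tag{2.11}$$

The vector $b$ allows for the error left by the inner iteration. The vectors $d^\pm$ reduce the radius where $f$ is steep.

For the analysis, let

$$z=u^*-u,\qquad q=Az,\qquad e_j=x_j-z,\qquad v_j=p_j-q.$$

Thus $|z|\le\delta$, and $e_j$ is the error of $u+x_j$. In each component, (2.1) says that

$$r(x)\ge q\ \text{ if } x<z,\qquad r(x)\le q\ \text{ if } x>z. \tag{2.12}$$

The matrix in (2.8) maps $2\delta/N$ to a vector which is at least $|\rho_j|$. The matrix in (2.10) maps $3\delta$ to a vector which is at least $3|\sigma|+3b$. Both have nonnegative inverses, so

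$$|h_j|\le2\delta/N,\qquad|x_j|\le\delta,\qquad|e_j|\le2\delta,\qquad0\le y^\pm\le3\delta. \tag{2.13}$$

Since $Ae_j=v_j-Kx_j$ and $Be_j=v_j-Kz$, we also have

$$|Ae_j-v_j|\le2\sigma_-,\qquad|Be_j-v_j|\le2\sigma_-. \tag{2.14}$$

Replacing $u$ by $-u$ and $f(t)$ by $-f(-t)$ changes the signs of $z$, $q$, $x_j$ and $p_j$. It exchanges $d^+$ with $d^-$ and $y^+$ with $y^-$, and leaves $\delta$, $B$ and $b$ fixed. We call this *reflection*.

The inner iteration can be analyzed one component at a time.

**Lemma 2.2.** *Assume A1-A2 and (2.4). In each component, let $s=\pm1$ satisfy $se_j=|e_j|$. Then*

*(i) $sv_j\le|q|+b$ for $0\le j\le N$;*

*(ii) if $j=N$ and $|e_N|\ge\tau\delta$, then $sv_N\le b$.*

*Proof.* Fix a component, so that all quantities are scalars. By reflection we may take $s=-1$. Put $m=\max_l|p_l|$ and $\theta_l=Nh_l/(2\delta)\in[-1,1]$. By (2.8),

$$x_{l+1}=x_l+\theta_l\delta/N,\qquad p_{l+1}=p_l+\tfrac12(\rho_l-\theta_l|\rho_l|).$$

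In particular $p_{l+1}$ lies between $p_l$ and $\tilde r(x_l)$.

Suppose $\tilde r(x_l)\ge\lambda$ for some number $\lambda$. If $p_l\ge\lambda$, then $p_{l+1}\ge\lambda$. If $p_l<\lambda$, then $\rho_l\ge\lambda-p_l>0$. In both cases

$$(\lambda-p_{l+1})_+\le\frac{1+\theta_l}2(\lambda-p_l)_+\le\exp\Big(\frac{\theta_l-1}2\Big)(\lambda-p_l)_+ .$$

Now suppose that $\tilde r\ge\lambda$ on $(-\infty,t)$ and that $x_j\le t-\tau\delta/2$. Let $i$ be the least index such that $x_i,\dots,x_j$ are all less than $t$. Then

$$(\lambda-p_j)_+\le\exp\Big\{\frac12\Big(\frac{N(x_j-x_i)}\delta-(j-i)\Big)\Big\}(\lambda-p_i)_+. \tag{2.15}$$

If $i>0$, then $x_i\ge t-\delta/N$, so $N(x_j-x_i)/\delta\le1-N\tau/2=-24$. This forces $j-i\ge24$, and the exponential factor is at most $\eta$.

For (i), we have $x_j\le z$. By (2.7) and (2.12) we may take $t=z+\tau\delta/2$ and $\lambda=-q_-$. If $i=0$, the right side of (2.15) vanishes. Otherwise it is at most $\eta m$. Hence $-v_j\le q+q_-+\eta m\le|q|+b$.

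For (ii), we have $x_N\le z-\tau\delta$, and we may take $t=z-\tau\delta/2$ and $\lambda=q$. If $i=0$, then $x_N\le(1-\tau)\delta$ shows that the exponential factor is at most $\exp(-25)$. So in either case

$$(q-p_N)_+\le\eta(q-p_i)_+\le\eta\{(q-p_N)_++2m\}.$$

Therefore $-v_N\le3\eta m=b$. □

From now on we write $e=e_N=u'-u^*$ and $v=v_N$.

**Lemma 2.3.** *Assume A1-A2 and (2.4). Then*

$$-(\tau\delta+y^+)\le e\le\tau\delta+y^-. \tag{2.16}$$

*In particular $(u',\delta')$ satisfies (2.4).*

*Proof.* Let $Y=-e-\tau\delta-y^+$, and consider a component where $Y>0$. There $z>x_N+\tau\delta$, and $y^+<2\delta$ by (2.13). If $d^+>0$, then (2.12) gives $v\ge d^+$. If $d^+=0$, Lemma 2.2(ii) gives $v\ge-b$. In both cases (2.14) yields

$$-Be\le2\sigma_-+b-d^+.$$

In the same component, (2.10) gives

$$By^+=2\sigma_-+b\Big(3-\frac{y^+}\delta\Big)-\frac{d^+y^+}{2\delta}\ge2\sigma_-+b-d^+.$$

Since $B\delta\ge0$, we find that $BY\le0$ wherever $Y>0$. By (2.2), $B(Y_+)\le0$ in every component, so $Y_+=0$. The other inequality follows by reflection. □

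We next introduce the measure of progress. Call a vector $\pi\ge0$ *admissible* if the pairing $\langle a,a'\rangle=\sum_i\pi_ia_ia_i'$ satisfies

$$\langle Ay,y\rangle\ge0\qquad\text{for all } y. \tag{2.17}$$

Such weights will be exhibited in Theorem 2.6; the iteration does not use them. Fix an admissible $\pi$, abbreviate $[a]=\langle a,\delta\rangle$, and define

$$\Sigma=[\sigma_+],\qquad V=[\,|q|\,],\qquad\Psi(u,\delta)=\Sigma+\frac V{3000}. \tag{2.18}$$

This is the sum (1.4). Taking $y=\delta$ in (2.17) gives an inequality which we use throughout:

$$[\sigma_-]\le\Sigma. \tag{2.19}$$

**Lemma 2.4.** *Let $\pi$ be admissible. If $0\le y\le2\delta$ and $Ay\le a-a'$ with $a,a'\ge0$, then $[a']\le2[a]+4\Sigma$.*

*Proof.* The vector $Y=2\delta+y$ lies between $2\delta$ and $4\delta$. Hence

$$0\le\langle AY,Y\rangle\le\langle2\sigma_++a-a',Y\rangle\le8\Sigma+4[a]-2[a'].\qquad□$$

**Proposition 2.5.** *Assume A1-A2 and (2.4). For every admissible $\pi$,*

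$$\Psi(u',\delta')\le\tfrac34\Psi(u,\delta).$$

*Proof.* Write $\Psi=\Psi(u,\delta)$ and $\beta=[b]$. Brackets always refer to the old radius $\delta$. We must estimate

$$\Sigma'=\langle(A\delta')_+,\delta'\rangle,\qquad V'=\langle|Ae|,\delta'\rangle.$$

*Step 1: $\beta$ is small.* Let $s$ be a sign vector with $se_j=|e_j|$. By (2.3) and (2.14),

$$A|e_j|\le(sv_j)_++2\sigma_--(sv_j)_-.$$

Lemma 2.4 gives $[(sv_j)_-]\le2[(sv_j)_+]+8\Sigma$. Lemma 2.2(i) gives $[(sv_j)_+]\le V+\beta$. Thus

$$[\,|v_j|\,]\le3V+3\beta+8\Sigma. \tag{2.20}$$

Since $b\le3\eta\sum_{j=1}^N(|v_j|+|q|)$, it follows that $\beta\le3\eta N(4V+3\beta+8\Sigma)$. Now $3\eta N<2.9\cdot10^{-7}$ and $4V+8\Sigma\le12000\,\Psi$. Therefore

$$\beta\le0.004\,\Psi. \tag{2.21}$$

*Step 2: the part of $v$ where the error is still large.* Let $\chi$ be the indicator vector of the components where $|e|\ge\tau\delta$, and let $se=|e|$. Put $Y=(|e|-\tau\delta)_+$. Apply (2.2), comparing $Y$ with $s_ie-\tau\delta$ if $\chi_i=1$ and with $0$ otherwise. Together with (2.14), this gives

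$$AY\le\chi sv+3\sigma_-.$$

By Lemma 2.2(ii), $(\chi sv)_+\le b$. Lemma 2.4 then gives $[(\chi sv)_-]\le2\beta+10\Sigma$, so

$$[\chi|v|]\le3\beta+10\Sigma. \tag{2.22}$$

Let $\bar v=(\mathbf 1-\chi)v$ be the remaining part. Where $\chi=0$ we have $x_N-\tau\delta<z<x_N+\tau\delta$. Hence (2.9) and (2.12) imply

$$\bar v_+\le d^+,\qquad\bar v_-\le d^-. \tag{2.23}$$

*Step 3: the estimate of $\Sigma'$.* For either choice of superscript, write

$$\zeta=y^\pm/\delta,\qquad d=d^\pm,\qquad w=(\tau+\zeta)\delta.$$

The entries of $\zeta$ lie in $[0,3]$. By (2.6) and (2.10),

$$Aw=\tau\sigma+2\sigma_-(1-\zeta)+b(3-\zeta)-\tfrac12d\zeta\le S-\tfrac12d\zeta, \tag{2.24}$$

where $S=\tau\sigma_++2\sigma_-(1-\zeta)_++b(3-\zeta)\ge0$. Maximizing each term over $\zeta$ gives

$$S(\tau+\zeta)\le\tau(3+\tau)\sigma_++\frac{(1+\tau)^2}2\sigma_-+\frac{(3+\tau)^2}4b\le0.07\sigma_++0.53\sigma_-+3b. \tag{2.25}$$

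The vector $\delta'$ is the maximum of the two vectors $w$. By (2.2), $(A\delta')_i\le(Aw)_i$ for a choice of $w$ which attains the maximum in component $i$. So $(A\delta')_+\delta'$ is at most $\delta$ times the right side of (2.25), and

$$\Sigma'\le0.6\Sigma+3\beta. \tag{2.26}$$

Moreover, $\langle Aw,w\rangle\ge0$, and so (2.24)-(2.25) give

$$[d\zeta^2]\le2[S(\tau+\zeta)]\le1.2\Sigma+6\beta. \tag{2.27}$$

*Step 4: the estimate of $V'$.* Take the superscript $+$ in Step 3. Since $\zeta\le\tau+\zeta^2/(4\tau)$, inequalities (2.23) and (2.27) show that

$$[\bar v_+\zeta]\le\tau[\bar v_+]+15\Sigma+75\beta. \tag{2.28}$$

To bound $[\bar v_-\zeta]$, consider $E=w+e$. By (2.13) and (2.16), $0\le E\le6\delta$. Where $\chi=0$, we have more precisely $\zeta\delta\le E\le(\zeta+2\tau)\delta$. By (2.14) and (2.24),

$$AE\le\{S+2\sigma_-+\chi|v|\}+\bar v_+-\bar v_-.$$

We have $[S]\le3\Sigma+3\beta$, so (2.22) gives $[S+2\sigma_-+\chi|v|]\le15\Sigma+6\beta$. Hence $\langle AE,E\rangle\ge0$ implies

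$$[\bar v_-\zeta]\le[\bar v_+\zeta]+2\tau[\bar v_+]+90\Sigma+36\beta.$$

Combining this with (2.28), we obtain

$$\langle|\bar v|,y^+\rangle\le4\tau[\bar v_+]+120\Sigma+186\beta. \tag{2.29}$$

By reflection, the same bound holds with $y^-$ on the left and $\bar v_-$ on the right.

Now $|Ae|\le2\sigma_-+\chi|v|+|\bar v|$. For the first two terms use $\delta'\le4\delta$ and (2.22). For the last use $\delta'\le\tau\delta+y^++y^-$ and (2.29). The result is

$$V'\le4(12\Sigma+3\beta)+5\tau[\,|\bar v|\,]+240\Sigma+372\beta.$$

Since $5\tau=0.1$, (2.20) gives

$$V'\le0.3V+300\Sigma+400\beta. \tag{2.30}$$

Finally (2.21), (2.26) and (2.30) yield

$$\Sigma'+\frac{V'}{3000}\le0.7\,\Psi+4\beta\le0.716\,\Psi.\qquad□$$

Let $(u_k,\delta_k)$ be the result of $k$ stages started at $(u_0,\delta_0)$. For symmetric $A$, write $\|y\|_A=(y^TAy)^{1/2}$.

**Theorem 2.6.** *Assume A1-A3, and let $\mu$ be any number such that*

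$$A^{-1}|A(u_0-u^*)|\le\mu\delta_0. \tag{2.31}$$

*If the linear systems are solved exactly, then for all $k\ge0$,*

*(i) $|u_k-u^*|\le\delta_k\le(2+\mu/1500)^{1/2}(3/4)^{k/2}\,\delta_0$;*

*(ii) if $A$ is symmetric, $\|u_k-u^*\|_A\le(3000+\mu)^{1/2}(3/4)^{k/2}\|\delta_0\|_A$.*

*Proof.* The first inequality in (i) follows from Lemma 2.3 by induction.

For the second, write $\omega=\delta_0$. Given a vector $y$ and an index $i$, let $t=y_i/\omega_i$. Then $y^2/\omega\ge2ty-t^2\omega$, with equality in component $i$. Since $A\omega\ge0$, (2.2) shows that

$$A(y^2/\omega)\le2y(Ay)/\omega.$$

Fix an index $j$ and take $\pi_i=(A^{-1})_{ji}/\omega_i$. Multiplying the last inequality by $A^{-1}$ gives

$$\langle Ay,y\rangle\ge\frac{y_j^2}{2\omega_j}. \tag{2.32}$$

Thus $\pi$ is admissible. For the initial pair, $\Sigma=\omega_j$ and $V\le\mu\omega_j$. Using (2.32) with $y=\delta_k$, and then Proposition 2.5, we find

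$$\frac{(\delta_k)_j^2}{2\omega_j}\le\Psi(u_k,\delta_k)\le\Big(\frac34\Big)^k\Big(1+\frac\mu{3000}\Big)\omega_j.$$

Since $j$ is arbitrary, this proves (i).

If $A$ is symmetric it is positive definite, so $\pi=\mathbf 1$ is admissible. For the initial pair, $\Sigma=\|\delta_0\|_A^2$ and

$$V=(A\delta_0)^TA^{-1}|A(u_0-u^*)|\le\mu\|\delta_0\|_A^2.$$

Also $\|u_k-u^*\|_A^2\le\delta_k^T|A(u_k-u^*)|\le3000\,\Psi(u_k,\delta_k)$. Proposition 2.5 now gives (ii). □

Our main result follows.

**Theorem 2.7.** *Let $A$ be a nonsingular M-matrix and let each $f_i:\mathbb R\to\mathbb R$ be nondecreasing. Let $u_0$ be arbitrary, and let $\delta_0>0$ satisfy $A\delta_0\ge|g(u_0)|$. Then $k$ stages (2.5)-(2.11), which require the exact solution of $2502k$ linear systems with matrices $A+D$, $D\ge0$ diagonal, give*

$$|u_k-u^*|\le\delta_k\le\tfrac32\left(\tfrac78\right)^k\delta_0.$$

*If $A$ is symmetric, then also $\|u_k-u^*\|_A\le55\,(7/8)^k\|\delta_0\|_A$.*

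*Proof.* By Lemma 2.1, A3 holds and we may take $\mu=2$ in Theorem 2.6. Note that $(3/4)^{1/2}<7/8$. □

Three remarks extend the scope of these theorems.

*Remark R1:* Theorem 2.7 applies to $0\in Au+F(u)$, where the $F_i$ are arbitrary maximal monotone graphs in $\mathbb R^2$. In particular it covers one-sided and two-sided constraints. Choose $u_0$ in the domain of $F$ and $\gamma\in F(u_0)$, and put $g(u_0)=Au_0+\gamma$. The existence argument and Lemma 2.1 are unchanged, so $|u^*|\le|u_0|+\delta_0$.

Take a selection $f$ of $F$ with $f(u_0)=\gamma$, equal to $-\infty$ to the left of the domain and $+\infty$ to the right. Truncate it to $[-L,L]$, where $L=|\gamma|+|A|(|u_0|+\delta_0)$. The truncated function satisfies A2 and has the same root and the same initial residual. The size of $L$ does not affect the bound.

*Remark R2:* The sign condition on $A$ can be relaxed to the requirement that $A$ be an H-matrix with positive diagonal $\Lambda$. Write $A=\Lambda-A_1+A_2$, where $A_1,A_2\ge0$ are the negative and positive off-diagonal parts. The requirement is that $\mathcal M=\Lambda-A_1-A_2$ be a nonsingular M-matrix. Then so is

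$$\begin{pmatrix}\Lambda-A_1&-A_2\\-A_2&\Lambda-A_1\end{pmatrix}.$$

With this matrix and the nonlinearity $(u,\hat u)\mapsto(f(u),-f(-\hat u))$, the root is $(u^*,-u^*)$. Start from $(u_0,-u_0)$ with radius $(\delta_0,\delta_0)$, where $\mathcal M\delta_0\ge|g(u_0)|$. The componentwise bound of Theorem 2.7 then holds, with linear systems of order $2n$.

*Remark R3:* The initial residual may be enormous even though the initial error is moderate. Suppose $A\mathbf 1\ge0$ and a bound $\|u_0-u^*\|_\infty\le R$ is known. Then we may take $\delta_0=R\mathbf 1$, and (2.31) holds with the condition number $\mu=\|A^{-1}|A|\,\|_\infty$. The error is at most $\epsilon\le R$ after $O(1+\log\mu+\log(R/\epsilon))$ linear systems, whatever $f$ may be.

## 3. Algorithm.

The construction of Section 2 takes the following form.

**Algorithm Enclose**

(1) input $u$ and a tolerance; choose $\delta>0$ with $A\delta\ge|g(u)|$

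(2) $\sigma\leftarrow A\delta$; $B\leftarrow A+\operatorname{diag}(2\sigma_-/\delta)$; $x,p,m\leftarrow0$

(3) repeat lines (4)-(6) $N$ times

(4) $\quad\rho\leftarrow\tilde r(x)-p$; $D\leftarrow\operatorname{diag}(N|\rho|/(2\delta))$

(5) $\quad$solve $(B+D)h=\rho$

(6) $\quad x\leftarrow x+h/2$; $p\leftarrow p+(\rho-Dh)/2$; $m\leftarrow\max(m,|p|)$

(7) $b\leftarrow3\eta m$; compute $d^\pm$ from (2.9); solve (2.10) for $y^\pm$

(8) $u\leftarrow u+x$; $\delta\leftarrow\tau\delta+\max(y^+,y^-)$

(9) if $\|\delta\|_\infty\le$ tolerance, then return; else go to (2)

If $A$ is irreducible and $g(u)\ne0$, line (1) may use $\delta=A^{-1}|g(u)|$. In general, $A^{-1}$ may be applied to any positive vector which dominates $|g(u)|$.

The algorithm has no line search, and it estimates no Lipschitz or monotonicity constant. The test on line (9) is rigorous, since $u^*$ always lies between $u-\delta$ and $u+\delta$. A stage uses $N+2$ linear systems, $2N+2$ evaluations of $f$, two products with $A$, and $O(n)$ further operations. Every matrix differs from $A$ only on the diagonal, so one ordering and one symbolic factorization serve for the whole computation.

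The constants (2.5) were chosen to keep the proof short. We have not optimized them or tested the algorithm numerically.

## 4. Applications.

### 4.1. The Nonlinear Poisson Equation.

Consider

$$-\Delta u+e^{u-\phi_n}-e^{\phi_p-u}=\kappa, \tag{4.1}$$

where the quasi-Fermi potentials $\phi_n,\phi_p$ and the doping $\kappa$ are given. This is equation (5.1) of [2]; we do not treat its coupling to the continuity equations. We assume a discretization of the form (1.1) in which A1 holds, $A\mathbf 1\ge0$, and

$$f_i(t)=m_i\left(e^{t-\phi_{n,i}}-e^{\phi_{p,i}-t}\right)-c_i,\qquad m_i>0. \tag{4.2}$$

The vector $c$ contains the doping and the boundary data. On a connected domain with a Dirichlet contact, the five-point scheme has this form. So do piecewise linear elements with mass lumping on a nonobtuse triangulation. Put

$$\bar u=\tfrac12(\phi_n+\phi_p),\qquad R=\|A^{-1}(|A\bar u|+|c|)\|_\infty. \tag{4.3}$$

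**Theorem 4.1.** *Assume A1, $A\mathbf 1\ge0$ and (4.2), and let $0<\epsilon\le1/4$. Perform stages from $u_0=0$, $\delta_0=(2R+1)\mathbf 1$ until $\|\delta_k\|_\infty\le1/2$, and then take undamped Newton steps. The error in the maximum norm is at most $\epsilon$ after the exact solution of at most*

$$2502\left\lceil\frac{\log(6R+3)}{\log(8/7)}\right\rceil+\left\lceil\log_2\log_2\frac1\epsilon\right\rceil$$

*linear systems.*

*Proof.* We have $g(\bar u)=A\bar u-c$ and $|\bar u|\le A^{-1}|A\bar u|\le R\mathbf 1$. Lemma 2.1 at $\bar u$ therefore gives $|u^*|\le2R\mathbf 1$ and $A^{-1}|Au^*|\le3R\mathbf 1$. So A3 holds, (2.31) holds with $\mu=2$, and Theorem 2.6 gives the stated number of stages.

For a Newton step from $u$, let $D=f'(u)$ and $\nu=\|u-u^*\|_\infty\le1/2$. The new error is

$$(A+D)^{-1}\{f(u^*)-f(u)-D(u^*-u)\}.$$

As in [1], we use $|f_i''|\le f_i'$, which implies $|f_i''(u_i+t)|\le f_i'(u_i)e^{|t|}$. The expression in braces is thus at most $(e^\nu-1-\nu)D\mathbf 1\le\nu^2D\mathbf 1$ in absolute value. Since $A\mathbf 1\ge0$, we have $(A+D)^{-1}D\mathbf 1\le\mathbf 1$. The new error is therefore at most $\nu^2$, and after $j$ steps it is at most $2^{-2^j}$. □

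The quantity $R$ is defined by a linear problem and contains no exponential of the data. In thermal equilibrium $\bar u=0$. Then $R$ is at most the maximum of the discrete solution of the linear Poisson problem whose data are the absolute values of the given data. In general $R$ exceeds that maximum by at most $\|A^{-1}|A|\,\|_\infty\|\bar u\|_\infty$. Doping, bias and mesh therefore enter the count only through a single logarithm.

### 4.2. Degenerate Diffusion.

An implicit Euler step for $H_t-\Delta u=0$, $H\in\mathcal H(u)$, has the form

$$M(H-H^{\rm old})+\Delta t\,Au=0,\qquad H_i\in\mathcal H(u_i),$$

where $M$ is a positive diagonal mass matrix. Suppose $A$ is a symmetric nonsingular M-matrix and $\mathcal H$ is a maximal monotone graph. This includes the Stefan, porous medium and fast diffusion equations. Remark R1 applies with $F(u)=M(\mathcal H(u)-H^{\rm old})/\Delta t$.

The rate in Theorem 2.7 is independent of the mesh, of $\Delta t$ and of $\mathcal H$. If we set $H_k=H^{\rm old}-\Delta t\,M^{-1}Au_k$, then

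$$\|M(H_k-H)\|_{A^{-1}}=\Delta t\,\|u_k-u^*\|_A.$$

So the enthalpy converges at the same rate in the discrete negative norm.

### 4.3. Fixed Points of Contractions.

Consider $u=\psi(Wu+c)$, where $\|W\|_\infty\le\alpha<1$ and each $\psi_i:\mathbb R\to\mathbb R$ is nondecreasing with Lipschitz constant one. Discounted optimal stopping problems and two-player stopping games are special cases. The equation is equivalent to $0\in Au+F(u)$ with $A=I-W$ and $F(u)=\psi^{-1}(u)-u-c$, so Remarks R1 and R2 apply.

Take $u_0=\psi(c)$ and $\gamma=-u_0$, for which the residual is $-Wu_0$. Unless $u_0=0$, in which case it is the root, take $\delta_0=\|u_0\|_\infty(1-\alpha)^{-1}\mathbf 1$. For $0<\epsilon<1$, the error is at most $\epsilon\|u_0\|_\infty$ after

$$O\Big(\log\frac2{(1-\alpha)\epsilon}\Big)$$

linear systems. The standard bound for successive substitution is larger by a factor of order $(1-\alpha)^{-1}$.

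## 5. Remarks on Optimality.

We first recall why damping the Newton direction by a scalar cannot give (1.3). The example is of a kind familiar from active set methods. Let

$$g_i(u)=u_i-u_{i-1}+\max\Big(4nu_i,-\frac1{2n}\Big),\qquad1\le i\le n,$$

where $u_{i-1}$ is replaced by $-1$ for $i=1$. Then $A\mathbf 1=|g(0)|$ and $u_i^*=-1+i/(2n)$.

Start from zero and use any step lengths in $[0,1]$. The full Newton point $\hat u$ satisfies $(1+4n)\hat u_i=\hat u_{i-1}$ where the steep piece is active, and $\hat u_i=\hat u_{i-1}+1/(2n)$ elsewhere. Hence $|\hat u_i|\le3/2$. If $|u_i|<1/(8n^2)$ for all $i>k$, the steep piece is active at those nodes, and $|\hat u_i|<1/(8n^2)$ for all $i>k+1$. By induction, the error in the last component is still at least $3/8$ after $n-1$ steps.

We now show that the order in Theorem 2.7 cannot be improved. A *query* is either a product $Ay$ or a solution $(A+D)^{-1}y$, where the method chooses the vector $y$ and the diagonal matrix $D\ge0$. The method knows $f$ and may compute anything from earlier answers, but it has no other access to $A$. Algorithm Enclose uses 2504 queries per stage.

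**Theorem 5.1.** *Let $k\ge1$ and $n=(k+2)(4k+12)$. There is a continuous, piecewise linear $f$ satisfying A2 with the following property. For every deterministic method which makes at most $k$ queries, there is a nonsingular M-matrix $A$, not necessarily symmetric, such that $A\mathbf 1=|g(0)|$ and the output $\tilde u$ satisfies*

$$\|\tilde u-u^*\|_\infty\ge\tfrac12\,32^{-k}.$$

*Proof.* Let $m=2k+6$, and split vectors into blocks $y^0,\dots,y^{k+1}$ of length $2m$. For $\xi\in\mathbb R^m$, write $\hat\xi=(\xi,-\xi)$. On block 0, let $f$ be the constant $-\hat{\mathbf 1}$. On every other block, let $f_i(t)=\min(t,0)$ on the first half and $f_i(t)=\max(t,0)$ on the second half.

We use the matrices defined by

$$(Ay)^0=y^0,\qquad(Ay)^l=y^l-\frac1{2m}\big(\mathbf 1\mathbf 1^T+\hat\xi_la_{l-1}^T\big)y^{l-1},\qquad1\le l\le k+1.$$

Here $\xi_l\in[-1,1]^m$, $a_l\in[-1,1]^{2m}$, $a_l^T\mathbf 1=0$ and $a_0=\hat{\mathbf 1}$. Each such $A$ is the identity minus a nonnegative nilpotent matrix, so it is a nonsingular M-matrix. It also satisfies $A\mathbf 1=|g(0)|$.

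Let $\psi(t)=(t+t_+)/2$. Block 0 of the root is $\hat{\mathbf 1}$. Forward substitution shows that block $l$ is $t_l\widehat{\psi(\xi_l)}$, where

$$t_1=1,\qquad t_{l+1}=\frac{t_l}{2m}\,a_l^T\widehat{\psi(\xi_l)}, \tag{5.1}$$

as long as the $t_l$ are positive.

We may suppose that exactly $k$ queries are made. The *vector of a query* will mean the argument of a product, or the result of a solve. When query $l$ is made, we choose $\xi_l$ and $a_l$, and we answer as though $\xi_{l+1},\dots,\xi_{k+1}$ were zero. We shall make $a_l$ orthogonal to block $l$ of the vectors of queries $1,\dots,l$. All answers then remain correct for the final matrix, since the omitted terms annihilate these vectors.

Block $l$ of the vector of query $l$ has the form $y+\Lambda\hat\xi_l$. The vector $y$ and the diagonal matrix $\Lambda$ are determined by the query and by earlier choices; for a product, $\Lambda=0$. We seek $a_l=(a,0)$ orthogonal to $\mathbf 1$, to $y$, and to block $l$ of the earlier vectors. These are at most $k+1$ homogeneous equations.

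Let $a$ be an extreme point of the part of $[-1,1]^m$ satisfying them. At least $m-k-1$ of its entries are $\pm1$. After a change of sign if necessary, the set $I=\{i:a_i=1\}$ has at least $(m-k-1)/2$ elements. Thus $|I|-1\ge m/4$.

Next let $\xi_l$ be an extreme point of the set of vectors in $[-1,1]^m$ which vanish outside $I$ and satisfy $\sum_{i\in I}\Lambda_{ii}\xi_i=0$. This gives the remaining orthogonality $a_l^T\Lambda\hat\xi_l=0$. At least $|I|-1$ entries of $\xi_l$ are $\pm1$. Since $\psi(t)+\psi(-t)=|t|/2$, we may choose the sign of $\xi_l$ so that

$$a_l^T\widehat{\psi(\xi_l)}\ge\frac{|I|-1}4\ge\frac m{16}.$$

By (5.1), $t_{l+1}\ge t_l/32$.

After $k$ queries we have $t_{k+1}\ge32^{-k}$, and $\xi_{k+1}$ is still free. The choices $\xi_{k+1}=\pm\mathbf 1$ produce the same answers and hence the same output. The first entry of the last block of the root is $t_{k+1}$ for one choice and $-t_{k+1}/2$ for the other. For one of them the error is at least $\frac34t_{k+1}$. □

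Theorems 2.7 and 5.1 together show that, in this deterministic model and uniformly over all dimensions, reducing the error to $\epsilon\delta_0$ takes $\Theta(\log(1/\epsilon))$ queries.

## REFERENCES

[1] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010), pp. 384–414.

[2] R. E. Bank and D. J. Rose, *Global approximate Newton methods*, Numer. Math., 37 (1981), pp. 279–295.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[4] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan, 25 (1973), pp. 565–590.

[5] V. Casulli and P. Zanolli, *Iterative solutions of mildly nonlinear systems*, J. Comput. Appl. Math., 236 (2012), pp. 3937–3947.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022.

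[7] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629, 2021.

[8] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[9] J. S. Dokken, P. E. Farrell, B. Keith, I. P. A. Papadopoulos, and T. M. Surowiec, *The latent variable proximal point algorithm for variational problems with inequality constraints*, arXiv:2503.05672, 2025.

[10] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[11] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[12] F. List and F. A. Radu, *A study on iterative methods for solving Richards' equation*, Comput. Geosci., 20 (2016), pp. 341–353.

[13] C.-H. Liu, A. Sidford, and T.-W. Tu, *Near-optimal parallel M-matrix scaling*, arXiv:2610.22302, 2026.

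[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[15] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810, 2017.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[17] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.
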